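# Limits of the Closedness Assumption in Strong Duality for Proper Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sach, Kim, and Lee restored strong duality for proper efficiency for three vector dual problems by means of a closedness assumption. We establish limits of this repair for programs without a set constraint. For differentiable convex data with strictly convex objectives, the assumption can hold only at a common minimizer of all the objectives. For linear programs, verifying it for the Goh–Yang dual is $\mathrm{P}^{\mathrm{NP}}$-complete with two objectives and $\Pi_2^{\mathrm P}$-complete with three or more. For the Wolfe and Mond–Weir duals, it is polynomial and coNP-complete, respectively. For these two duals, with the number of objectives unrestricted, no polynomial-time condition characterizes strong duality unless P = NP.

**Key Words.** Multiobjective programs, proper efficiency, strong duality, closedness assumption, computational complexity.

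## 1. Introduction

Let $f:R^n\to R^p$ and $g:R^n\to R^m$ have differentiable convex components. This paper concerns the problem

$$\text{(VP)}\qquad \min\ f(x),\qquad \text{s.t.}\quad x\in S:=\{x\in R^n: g(x)\le 0\}.$$

Vector inequalities, strict or not, are componentwise. We write $e$ for a vector of ones and put $\operatorname{cone}Y=\{\alpha y:\alpha>0,\ y\in Y\}$. In a maximization problem with set of values $Y$, a point with value $y^0$ is properly efficient (Ref. 1) if, for some $M>0$,

$$\max_i\,(y_i-y_i^0)\le M\max_j\,(y_j^0-y_j),\qquad \text{for all } y\in Y. \tag{1}$$

By compactness of the unit sphere (cf. Ref. 2), this is equivalent to

$$R^p_+\cap \operatorname{cl}\operatorname{cone}(Y-y^0)=\{0\}. \tag{2}$$

For minimization, the signs are reversed.

Strong duality for proper efficiency asks that a properly efficient value of (VP) be also a properly efficient value of a dual problem. Sach, Kim, and Lee (Ref. 3) disproved the published theorems of this kind for the Goh–Yang, Wolfe, and Mond–Weir duals (Refs. 4–6). They recovered the conclusions by assuming that a cone generated by the dual values is closed. We ask when this assumption holds, what it costs to verify, and whether a better one exists.

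Section 2 shows that, for strictly convex objectives without a common minimizer on $S$, the assumption always fails, for all three duals. Sections 3 and 4 treat linear programs, where it can hold nontrivially. For a fixed number $p$ of objectives, we obtain the following classification.

| Property to be decided | Goh–Yang dual | Wolfe and Mond–Weir duals |
|---|---|---|
| Closedness, $p=2$ | $\mathrm P^{\mathrm{NP}}$-complete | polynomial |
| Closedness, $p\ge3$ | $\Pi_2^{\mathrm P}$-complete | coNP-complete |
| Strong duality | always true | polynomial |

In Section 5, $p$ is part of the input. For the Wolfe and Mond–Weir duals, it is then NP-hard to distinguish strong duality with $M=1+\varepsilon$ from the absence of any properly efficient dual point.

Later work gives sufficient conditions for set-valued problems (Ref. 7), or strong duality theorems in which the dual solution is only asserted to be efficient (Refs. 8–9). To our knowledge, neither the scope nor the complexity of the closedness assumption has been determined.

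The closest complexity results concern containment of polytopes and of their projections in unbounded dimension (Refs. 10–11), and bilevel programs with one upper-level variable (Ref. 12). As in Ref. 12, one of our reductions stores a truth assignment in a single real parameter. We also borrow the sawtooth approximation of a parabola (Ref. 13), the aggregation of equations used for the knapsack problem (Ref. 14), the encoding of labels by vertices of a product of polytopes (Ref. 15), and the idea of testing agreement among several provers (Ref. 16).

Besides the NP-completeness of 3-SAT and standard facts on rational polyhedra (Ref. 17), we use the following results.

**Theorem 1.1.**

(i) (Ref. 18) Deciding whether $\forall\omega\,\exists\zeta\ \Phi(\omega,\zeta)$ holds, for a Boolean formula $\Phi$, is $\Pi_2^{\mathrm P}$-complete.

(ii) (Ref. 19) Deciding whether a Boolean formula $\Phi(\omega_1,\dots,\omega_N)$ is satisfiable, with $\omega_N=1$ in its lexicographically largest satisfying assignment, is $\mathrm P^{\mathrm{NP}}$-complete.

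(iii) (Refs. 20–21) For each $\delta>0$, there is an integer $r$ for which the following task is NP-hard. The input is a bipartite graph with parts $U,V$ and a map $\phi_{uv}$ of $\{1,\dots,r\}$ into itself for each edge $uv$. A labeling $\ell:U\cup V\to\{1,\dots,r\}$ satisfies $uv$ if $\phi_{uv}(\ell(v))=\ell(u)$. One must distinguish the case where some labeling satisfies all edges from the case where none satisfies more than a fraction $\delta$ of them.

## 2. Failure of Closedness for Strictly Convex Objectives

The three duals have variables $(u,\tau,\lambda)$ subject to

$$\sum_{i=1}^p\tau_if_i'(u)+\sum_{k=1}^m\lambda_kg_k'(u)=0,\qquad \tau>0,\quad \langle\tau,e\rangle=1,\quad \lambda\ge0. \tag{3}$$

The Goh–Yang, Wolfe, and Mond–Weir duals are, respectively,

$$\begin{array}{lll}
\text{(VD)} & \max\ f(u), & \text{s.t. (3) and } \lambda_kg_k(u)\ge0 \text{ for all } k,\\
\text{(VD)}' & \max\ f(u)+\langle\lambda,g(u)\rangle e, & \text{s.t. (3)},\\
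\text{(VD)}'' & \max\ f(u), & \text{s.t. (3) and } \langle\lambda,g(u)\rangle\ge0.
\end{array}$$

These are the problems of Ref. 3 with the set constraint $C=R^n$. Normalizing $\tau$ does not change the values of (VD).

Throughout, $x^0\in S$ is a point for which some $(x^0,\tau^0,\lambda^0)$ satisfies (3) and $\langle\lambda^0,g(x^0)\rangle=0$. Such a point is properly efficient, and every properly efficient point at which a constraint qualification holds is of this kind (Ref. 1). Subtracting a constant, we assume that $f(x^0)=0$.

Let $D,D',D''$ be the sets of values of the three duals. They all contain $0$, and $D\subset D''$. Put

$$K=\operatorname{cone}(D-R^p_+),$$

and define $K',K''$ in the same way. A dual satisfies the *closedness assumption* at $x^0$ if its cone is closed. It has *strong duality* at $x^0$ if its values satisfy (1) with $y^0=0$.

By (3), $u$ minimizes $\langle\tau,f\rangle+\langle\lambda,g\rangle$. Comparing $u$ with $x^0$ gives weak duality: every dual value $y$, with weight vector $\tau$, satisfies

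$$\langle\tau,y\rangle\le0. \tag{4}$$

Thus each of the three cones meets $R^p_+$ only at $0$. In our setting, Theorem 3.1 of Ref. 3 reads as follows.

**Theorem 2.1.** For each of the three duals, the closedness assumption at $x^0$ implies strong duality at $x^0$.

To examine the hypothesis, we need to move dual feasible points in prescribed directions.

**Lemma 2.1.** Let $h:R^n\to R^s$ have differentiable convex components, at least one of them strictly convex. Suppose that $\sum_i\nu_ih_i'(u)=0$ with $\nu>0$, and let $w\in R^n$. Then, for $t>0$, there are points $u_t$ and vectors $\nu^t>0$ such that

$$\sum_i\nu_i^th_i'(u_t)=0,\qquad h(u_t)=h(u)+t\,h'(u)w+o(t)\quad\text{as } t\downarrow0.$$

**Proof.** The strictly convex function $\langle\nu,h\rangle$ is minimized at $u$, so its sublevel sets are bounded. Put $z=h(u+tw)$ and $r(t)=\langle\nu,z-h(u)\rangle$. Then $r(t)=o(t)$. Let $u_t$ minimize

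$$\Psi(x)=\langle\nu,h(x)-h(u)\rangle+\sum_i\max\{0,h_i(x)-z_i\}.$$

All terms of $\Psi$ are nonnegative, and $\Psi(u_t)\le\Psi(u+tw)=r(t)$. Hence,

$$h(u_t)-z\le r(t)e,\qquad \langle\nu,h(u_t)-z\rangle\ge-r(t).$$

Since $\nu>0$, these inequalities give $h(u_t)-z=o(t)$. Finally, $0\in\partial\Psi(u_t)$ provides the multipliers, with $\nu_i\le\nu_i^t\le\nu_i+1$. □

**Theorem 2.2.** Let all $f_i$ be strictly convex. For each of the three duals, the closedness assumption holds at $x^0$ if and only if every dual value $y$ satisfies $y\le f(x^0)$. In that case, $x^0$ minimizes every $f_i$ on $S$. For $\text{(VD)}'$, closedness even implies $f_1'(x^0)=\dots=f_p'(x^0)$.

**Proof.** Let $\widehat K$ be the cone of the dual under consideration.

*Step 1.* Let $y$ be the value of a feasible point $(u,\tau,\lambda)$ with $u\ne x^0$. We claim that $y\in\operatorname{int}\widehat K$. It suffices to find dual values

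$$y_t=y+tv+o(t),\qquad\text{with } v>y, \tag{5}$$

because then $y<y_t/(1+t)$ for small $t>0$. Strict convexity of $f$ and convexity of $g$ give

$$f'(u)(u-x^0)>f(u),\qquad g'(u)(u-x^0)\ge g(u). \tag{6}$$

For $\text{(VD)}'$, apply Lemma 2.1 to $h=f+\langle\lambda,g\rangle e$, $\nu=\tau$, and $w=u-x^0$. After normalization of $\nu^t$, the point $(u_t,\nu^t,\lambda)$ is feasible and has value $h(u_t)$. By (6), this yields (5).

For (VD), Carathéodory's theorem allows us to shrink the support $J$ of $\lambda$ until the gradients $g_k'(u)$, $k\in J$, are linearly independent. We have $g_k(u)\ge0$ on $J$. By (6) and independence, a small perturbation $w$ of $u-x^0$ satisfies

$$f'(u)w>f(u),\qquad g_k'(u)w>0,\quad k\in J.$$

Apply Lemma 2.1 to $h=(f,g_J)$ and $\nu=(\tau,\lambda_J)$. For small $t$, we get $g_k(u_t)>0$ on $J$. Thus $f(u_t)\in D$, and (5) holds.

For $\text{(VD)}''$, apply the preceding argument to the single constraint function $\langle\lambda,g\rangle$. The resulting points are feasible for $\text{(VD)}''$, with nonnegative multiples of $\lambda$ as multipliers.

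*Step 2.* Feasible points with $u=x^0$ have values $y\le0$. Also, $\operatorname{int}\widehat K$ is stable under positive scaling and under subtraction of nonnegative vectors. Hence Step 1 shows that $\widehat K\setminus(-R^p_+)$ is open.

If $\widehat K$ is closed, this set is also relatively closed in $R^p\setminus(-R^p_+)$. The latter set is connected, being star-shaped about $e$, and $e\notin\widehat K$. Therefore $\widehat K=-R^p_+$. Conversely, if all dual values are nonpositive, then $\widehat K=-R^p_+$ is closed.

*Step 3.* Suppose that $\widehat K=-R^p_+$. For $\text{(VD)}'$, apply Lemma 2.1 at $x^0$ to $h=f+\langle\lambda^0,g\rangle e$. It gives $h'(x^0)w\le0$ for every $w$. Thus,

$$f_i'(x^0)=-\sum_k\lambda_k^0g_k'(x^0),\qquad i=1,\dots,p.$$

For the other two duals, we have $D\subset-R^p_+$. Choose $\lambda^0$ with linearly independent gradients on its support $J$, which consists of active constraints. As in Step 1, every $w$ with $g_J'(x^0)w>0$ produces values $tf'(x^0)w+o(t)\in D$, so $f'(x^0)w\le0$. By independence and continuity, the same holds when $g_J'(x^0)w\ge0$. By the Farkas lemma, each $-f_i'(x^0)$ is a nonnegative combination of the $g_k'(x^0)$, $k\in J$.

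In all cases, $x^0$ satisfies the Kuhn–Tucker conditions for minimizing each $f_i$ on $S$. □

**Remark 2.1.** Take $f(x)=(x^2-2x,\ x^2+2x)$, no constraints, and $x^0=0$. The dual values are $f(u)$, $|u|<1$. Strong duality holds with $M=3$, but closedness fails by Theorem 2.2. If the set constraint $C=[-1/2,1/2]$ allowed in Ref. 3 is added to (VD), the extreme trade-offs are attained and the cone is closed. Hence Theorem 2.2 does not extend to arbitrary $C$. Strict convexity cannot be dropped either, by Remark 3.2 of Ref. 3.

## 3. Closedness and Strong Duality for Linear Programs

From now on, $f(x)=Fx$ and $g(x)=b-Ax$. After a translation, $x^0=0$ and $b\le0$. In complexity statements, all data, including the original $x^0$, are rational and written in binary. Define

$$L=F(R^n),\qquad Q=\{d\in L:d\ge0,\ \langle e,d\rangle=1\},$$

$$\Gamma=\{(\tau,\lambda)\ge0:F^T\tau=A^T\lambda\},\qquad B=\{F^T\tau:(\tau,\lambda)\in\Gamma\}.$$

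By linear programming duality, $B$ consists of the nonnegative combinations of the objectives that are bounded below on $S$. Moreover,

$$D''=\{y\in L:\langle\tau,y\rangle\le\langle\lambda,b\rangle\text{ for some }(\tau,\lambda)\in\Gamma\text{ with }\tau>0\}. \tag{7}$$

**Remark 3.1.** Add a variable $s\ge0$ to (VP) and replace the objective by $Fx+se$. The Mond–Weir dual of this extended problem maximizes $Fu+se$ subject to (3) and $s\le\langle\lambda,b-Au\rangle$. Its set of values is $D'-R_+e$. Thus closedness and strong duality for $\text{(VD)}'$ reduce to the same questions for a Mond–Weir dual with the same $p$ and with $Q\ne\emptyset$. If $e\in L$, then (7) gives directly $D''=D'-R_+e$, so that $K'=K''$.

**Lemma 3.1.** Problem (VD) always has strong duality. Problem $\text{(VD)}''$ lacks it if and only if the system

$$d\in Q,\qquad(\tau,\lambda)\in\Gamma,\qquad F^T\tau\ne0,\qquad\langle\tau,d\rangle=0 \tag{8}$$

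is solvable. In that case, $\text{(VD)}''$ has no properly efficient point.

**Proof.** Call $J\subset\{1,\dots,m\}$ *admissible* if some $(\tau^J,\lambda^J)\in\Gamma$ has $\tau^J>0$ and $\operatorname{supp}\lambda^J\subset J$. Then,

$$D=\bigcup_{J\text{ admissible}}\{Fu:A_Ju\le b_J\}. \tag{9}$$

So $D$ lies in the union of finitely many half-spaces $\langle\tau^J,y\rangle\le0$, and (2) holds.

Let (8) hold. Write $d=Fw$, $c=F^T\tau$, and $y_\delta=F(w-\delta c)$ for $\delta>0$. Then $\langle\tau,y_\delta\rangle<0$, and hence $\langle\tau+\varepsilon\tau^0,y_\delta\rangle<0$ for small $\varepsilon>0$. By (7), $ty_\delta\in D''$ for all large $t$. Letting $t\to\infty$ and then $\delta\to0$, we obtain $d\in\operatorname{cl}\operatorname{cone}(D''-y^*)$ for every $y^*$. Thus no dual point is properly efficient.

Conversely, if strong duality fails, some $d\in Q$ lies in $\operatorname{cl}\operatorname{cone}D''$. Let $F^T\tau^j$ be finitely many nonzero generators of $B$, with $(\tau^j,\lambda^j)\in\Gamma$. If $y\in D''$ has weight vector $\tau>0$, then $F^T\tau\ne0$, because $\langle\tau,d\rangle>0$. Expanding $F^T\tau$ in the generators and using (4) gives $\min_j\langle\tau^j,y\rangle\le0$. This inequality passes to $d$, so some $(\tau^j,\lambda^j)$ solves (8). □

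**Remark 3.2.** In (8), one may take $d$ to be a vertex of $Q$. A vertex is determined by its support, and, for fixed $d$, the system is decided by $2n$ linear programs. Hence strong duality for $\text{(VD)}'$ and $\text{(VD)}''$ belongs to coNP and is decidable in $2^p$ times polynomial time.

The next result identifies what closedness demands beyond strong duality.

**Theorem 3.1.** Problem $\text{(VD)}'$ satisfies the closedness assumption if and only if it has strong duality and

$$x^0\text{ minimizes on }S\text{ every }\langle\tau,f\rangle,\ \tau\ge0,\text{ that is bounded below on }S. \tag{10}$$

The same is true for $\text{(VD)}''$ if $Q\ne\emptyset$. If $Q=\emptyset$, then $K''$ is closed.

**Proof.** The extension in Remark 3.1 preserves (10), so it suffices to treat $\text{(VD)}''$. If $Q=\emptyset$, Stiemke's theorem gives $\tau>0$ with $F^T\tau=0$. Then $D''=L$, and $K''$ is closed.

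Let $Q\ne\emptyset$. By Theorem 2.1, we may assume strong duality. Take $(\tau,\lambda)\in\Gamma$ with $c=F^T\tau\ne0$. By Lemma 3.1, $\langle\tau,\cdot\rangle\ge\varepsilon$ on $Q$ for some $\varepsilon>0$. In particular, $\langle c,w\rangle>0$ whenever $Fw\in Q$, so $B$ is pointed. The Farkas lemma also gives $F^T(\tau-\varepsilon e)=F^T\bar\tau$ with $\bar\tau\ge0$. Thus $c$ is represented by the positive weights $\bar\tau+\varepsilon e$. Conversely, positive weights never give $c=0$, since $Q\neq\emptyset$.

Put $\sigma(c)=\min_{x\in S}\langle c,x\rangle\le0$. By (7) and linear programming duality,

$$D''=\{Fu:\langle c,u\rangle\le\sigma(c)\text{ for some }c\in B\setminus\{0\}\}.$$

If (10) holds, then $\sigma=0$ on $B$, and only the generators of $B$ are needed in this formula. So $K''$ is a finite union of polyhedral cones and is closed.

If (10) fails, then $\sigma(c)<0$ for some $c$ spanning an extreme ray of $B$. Choose $u$ such that $\langle\cdot,u\rangle$ vanishes on this ray and is positive on the rest of $B$. Then $F(u-\delta c)\in K''$ for all $\delta>0$. If $Fu$ belonged to $K''$, there would be $\alpha>0$ and $c'\in B\setminus\{0\}$ with $\alpha\langle c',u\rangle\le\sigma(c')\le0$. This forces $c'$ onto the ray and gives $0\le\sigma(c')<0$. Hence $K''$ is not closed. □

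In particular, when $S$ is bounded, closedness for the Wolfe dual again forces $x^0$ to minimize every objective.

## 4. Lower Bounds for Verifying Closedness

We first construct linear programs with prescribed dual weights. The data are finitely many nonempty rational polytopes $\Omega_s$ given by inequalities, numbers $\beta_s\in\{0,-1\}$, and rational affine maps

$$\pi_s:\Omega_s\to\{\tau\in R^p:\langle e,\tau\rangle=1\}.$$

Add a redundant inequality so that the slacks of $\Omega_s$ have a constant positive sum, and use the normalized slacks as coordinates. In polynomial time, this gives

$$\Omega_s=\{\mu\ge0:E_s\mu=0,\ \langle e,\mu\rangle=1\},\qquad\pi_s(\mu)=G_s\mu.$$

Consider the following program in the variables $y\in R^p$ and $\xi^s$:

$$\min\ y,\qquad\text{s.t.}\quad G_s^Ty+E_s^T\xi^s\ge\beta_se,\quad\text{for all }s. \tag{11}$$

The images under $\pi_s$ of the vertices of $\Omega_s$ are called *marked points*. A marked point $\tau$ is *inner* if $\tau>0$, and *outer* otherwise. Let $V_0$ [resp. $V_1$] be the set of inner points arising from polytopes with $\beta_s=0$ [resp. $\beta_s=-1$]. We assume that $V_0\ne\emptyset$. A vertex giving a point of $V_0$ then supplies the multipliers required at $x^0=0$.

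**Lemma 4.1.** For problem (11), closedness at $0$ is equivalent to $V_1\subset\operatorname{conv}V_0$ in each of the following cases:

(a) the dual is (VD), and every set of outer points whose convex hull contains a positive vector has a convex hull meeting $\operatorname{conv}V_0$;

(b) the dual is $\text{(VD)}'$ or $\text{(VD)}''$, and there are no outer points.

Strong duality holds in both cases.

**Proof.** We show that the relevant cone equals

$$H=\bigcup_{\tau\in V_0}\{y:\langle\tau,y\rangle\le0\}\ \cup\ \bigcup_{\tau\in V_1}\{y:\langle\tau,y\rangle<0\}.$$

Here $K'=K''$ by Remark 3.1. The equation in (3) becomes $\tau=\sum_sG_s\lambda^s$ and $E_s\lambda^s=0$ for all $s$.

Let $\mu$ be a vertex of $\Omega_s$ with support $J$. Suppose that $\tau=G_s\mu>0$ and $\langle\tau,y\rangle\le\beta_s$. Because $\mu$ is a vertex, $\mu_J$ spans the kernel of the columns of $E_s$ indexed by $J$. The vector $G_s^Ty-\langle\tau,y\rangle e$ is orthogonal to $\mu$. Hence some $\xi^s$ satisfies

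$$(G_s^Ty+E_s^T\xi^s)_k=\langle\tau,y\rangle\le\beta_s,\qquad k\in J.$$

Taking $\lambda^s=\mu$ and all other multipliers zero gives $y\in D$. Thus $H\subset K\subset K''$.

Conversely, take a feasible point of (VD) or $\text{(VD)}''$ with value $y$. Write each nonzero $\lambda^s$ as a positive combination of vertices of $\Omega_s$. Their supports lie in that of $\lambda^s$. This expresses $\tau$ as a convex combination of marked points $\tau^\nu$, coming from polytopes $\Omega_{s(\nu)}$. The inequality

$$\langle\tau^\nu,y\rangle\le\beta_{s(\nu)}$$

holds for every $\nu$ in the case of (VD), and for at least one $\nu$ in the case of $\text{(VD)}''$. If it holds at an inner point, then $y\in H$. Otherwise we are in case (a) and all $\tau^\nu$ are outer. The hypothesis then gives $\bar\tau\in\operatorname{conv}V_0$ with $\langle\bar\tau,y\rangle\le0$, so again $y\in H$. Since $H$ is a cone and $H-R^p_+=H$, the equality follows. Strong duality follows from (2).

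If $V_1\subset\operatorname{conv}V_0$, the second union in $H$ lies in the first, so $H$ is closed. Otherwise, some vertex $\tau^*$ of $\operatorname{conv}(V_0\cup V_1)$ is not in $V_0$. Choose $y$ with $\langle\tau^*,y\rangle=0$ and $\langle\tau,y\rangle>0$ at all other inner points. Then $y\notin H$, while $y-\delta e\in H$ for all $\delta>0$. □

**Lemma 4.2.** From a Boolean formula $\Phi(\omega_1,\dots,\omega_N,\zeta)$, one can construct in polynomial time a unit cube, whose coordinates include $\omega_i$ and $\omega_{ij}$ for $1\le i,j\le N$, and an affine function $Z$ with integer coefficients, such that:

(a) at every vertex with $Z=0$, one has $\omega_{ij}=\omega_i\omega_j$;

(b) a binary vector $(\omega_1,\dots,\omega_N)$ extends to such a vertex if and only if it satisfies $\Phi$ for some $\zeta$.

**Proof.** Write $\Phi$ with AND and NOT gates, and add AND gates for the $\omega_{ij}$. Use one coordinate for each input and each gate. For binary variables, $c=a\wedge b$ is expressed by $a+b-2c-s=0$ with a new binary coordinate $s$, and $c=\neg a$ by $a+c-1=0$. One more equation sets the output to $1$. The left-hand sides $Z_l$ take integer values in $[-3,3]$ at the vertices. Hence $Z=\sum_l4^lZ_l$ vanishes at a vertex exactly when all $Z_l$ do. □

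**Theorem 4.1.** For rational linear programs, deciding the closedness assumption at $x^0$ is:

(i) $\mathrm P^{\mathrm{NP}}$-complete for (VD), if $p=2$;

(ii) $\Pi_2^{\mathrm P}$-complete for (VD), for each fixed $p\ge3$;

(iii) polynomial for $\text{(VD)}'$ and $\text{(VD)}''$, if $p=2$;

(iv) coNP-complete for $\text{(VD)}'$ and $\text{(VD)}''$, for each fixed $p\ge3$.

The hardness assertions hold even on instances having strong duality.

**Proof.** *Step 1. Upper bounds for* (VD). By (9), $K$ is the union, over admissible $J$, of the sets

$$K_J=\{y:y\le Fu,\ A_Ju\le\alpha b_J\text{ for some }u\text{ and some }\alpha>0\}.$$

If $K_J\neq\emptyset$, its closure is obtained by allowing $\alpha=0$. Guessing $J$ and solving linear programs shows that membership of a rational point in $K$, or in $\operatorname{cl}K$, belongs to NP.

By Motzkin's transposition theorem, $K_J$ is described by the inequalities $\langle\tau,y\rangle\le0$, where $(\tau,\lambda)$ runs over the extreme rays of $\Gamma$ with $\operatorname{supp}\lambda\subset J$. An inequality is strict when $\langle\lambda,b\rangle<0$. These rays have generators of polynomial size. Thus $K$ and $\operatorname{cl}K$ are unions of relatively open cells of an arrangement of hyperplanes, each of polynomial size. Every cell contains a rational point of polynomial size, however many hyperplanes there are (Ref. 17, Chapter 10). Closedness therefore says that each point of this size lies outside $\operatorname{cl}K$ or inside $K$. This is a $\Pi_2^{\mathrm P}$ statement.

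For $p=2$, each of the sets $\{s:(1,-s)\in K\}$ and $\{s:(-s,1)\in K\}$ is empty or a half-line in $(0,\infty)$. The cone $K$ is closed exactly when both sets are closed in $R$. Their endpoints are rationals of polynomial size. With an NP oracle, one query at a sufficiently large $s$ tests emptiness. Binary search and continued fractions then find the endpoint, and one more query tests whether it belongs to the set.

*Step 2. Upper bounds for the other duals.* We use Remark 3.1, Remark 3.2, and Theorem 3.1. Failure of (10) is certified by an extreme ray $(\tau,\lambda)$ of $\Gamma$ with $\sigma(F^T\tau)<0$. Hence closedness is in coNP.

For $p=2$, first test $Q\ne\emptyset$ and strong duality. If both hold, fix $w$ with $Fw\in Q$. Then $\{c\in B:\langle c,w\rangle=1\}$ is a point or a segment. Linear programming finds its endpoints and tests $\sigma=0$ at them. This proves (iii).

*Step 3. Hardness in* (i). Identify $\eta\in R$ with $(\eta+2,\,1-\eta)/3$, which is positive exactly when $-2<\eta<1$. On the cubes of Lemma 4.2, put

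$$\theta=\sum_{i=1}^N2^{-i}\omega_i\in[0,1).$$

Given $\Phi$ as in Theorem 1.1(ii), use three polytopes:

- the cube for $\Phi\wedge\omega_N$, with $\beta=0$;
- the cube for $\Phi\vee(\neg\omega_1\wedge\dots\wedge\neg\omega_N)$, with $\beta=-1$;
- the point $\eta=-1$, with $\beta=0$.

Map each cube by $\eta=\theta+3Z$, using its own function $Z$. A vertex gives an inner point exactly when $Z=0$. Thus $V_0$ consists of $-1$ and the values of $\theta$ at satisfying assignments with $\omega_N=1$. The set $V_1$ consists of $0$ and the values at all satisfying assignments.

A convex hull of outer points that meets $(-2,1)$ contains that interval, so Lemma 4.1(a) applies. Closedness is equivalent to $\max V_1\le\max V_0$, which is the property in Theorem 1.1(ii).

*Step 4. Hardness in* (ii) *for* $p=3$. Identify $(\theta,\eta)\in R^2$ with

$$(\theta+1,\ \eta+2,\ 3-\theta-\eta)/6. \tag{12}$$

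The positive vectors form an open triangle that contains $[0,1]\times[-1,1]$ and lies in the strip $-2<\eta<4$. Given $\Phi$ as in Theorem 1.1(i), use:

- the cube for $\Phi$, with $\beta=0$;
- the cube for an identically true formula in $\omega_1,\dots,\omega_N$, with $\beta=-1$;
- the segment $[0,1]\times\{1\}$, with $\beta=0$.

Map each cube to $(\theta,\eta)$, with $\theta$ as before and

$$\eta=\sum_{i,j=1}^N2^{-i-j}\omega_{ij}+4Z.$$

A vertex with $Z=0$ gives the inner point $(\theta,\theta^2)$. Every other vertex gives an outer point, with $\theta\in[0,1]$ and either $\eta\ge4$ or $\eta<-3$. A convex hull of outer points that meets the triangle involves both kinds, so it meets $[0,1]\times\{1\}\subset\operatorname{conv}V_0$. Hence Lemma 4.1(a) applies.

The set $V_1$ consists of the points $(\theta,\theta^2)$ for all $2^N$ assignments. The set $V_0$ consists of $(0,1)$, $(1,1)$, and those points of $V_1$ whose assignment satisfies $\Phi$ for some $\zeta$. All these points lie in the convex set $\{\eta\ge\theta^2\}$, and the points of $V_1$ are extreme in it. Therefore $V_1\subset\operatorname{conv}V_0$ if and only if $\forall\omega\,\exists\zeta\ \Phi(\omega,\zeta)$.

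*Step 5. Hardness in* (iv) *for* $p=3$. We keep the identification (12). Put $T(s)=2\min\{s,1-s\}$ and $q(s)=s(1-s)$, and define

$$P_l=\{\omega\in[0,1]^{l+1}:\omega_j\le T(\omega_{j-1}),\ 1\le j\le l\},\qquad\eta_l(\omega)=\sum_{j=1}^l4^{-j}\omega_j.$$

The polytope $P_l$ has $O(l)$ defining inequalities. The identities $4q(s)=1-(1-T(s))^2$ and $s+q(s)=1-(1-s)^2$ give, by telescoping,

$$q(\omega_0)-\eta_l(\omega)=4^{-l}q(\omega_l)+\sum_{j=1}^l4^{-j}\big[(1-\omega_j)^2-(1-T(\omega_{j-1}))^2\big]. \tag{13}$$

On $P_l$, the $j$th bracket is at least $(T(\omega_{j-1})-\omega_j)^2$.

Take a 3-SAT instance with variables indexed by $i=0,\dots,N-1$. Set $l=3N$ and $\delta=4^{-l-5}$. Give the two literals of variable $i$ the values $\omega_{3i}$ and $1-\omega_{3i}$. We use two polytopes.

- The polytope $\Omega_0=P_{l+4}$ has $\beta_0=0$ and $\pi_0(\omega)=(\omega_0,\eta_{l+4}(\omega)-\delta)$.
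- The polytope $\Omega_1$ is the part of $P_l$ where all $\omega_{3i+1}\le1/4$ and the literal values of each clause sum to at least $1/2$. It has $\beta_1=-1$ and $\pi_1(\omega)=(\omega_0,\eta_l(\omega))$.

The point with all $\omega_{3i+1}=1/4$ and all other coordinates $1/2$ lies in $\Omega_1$. Both images lie in $[0,1]\times[-1,1]$. By Lemma 4.1(b), closedness is equivalent to $\pi_1(\Omega_1)\subset\pi_0(\Omega_0)$.

By (13), $\pi_0(\Omega_0)$ lies strictly below the parabola $\eta=q(\theta)$. For $\theta\in[0,1]$, the polytope $\Omega_0$ contains $(\theta,0,\dots,0)$ and $(\theta,T(\theta),T(T(\theta)),\dots)$. By (13) and convexity, its image contains every $(\theta,\eta)$ with

$$0\le\eta\le q(\theta)-2\delta. \tag{14}$$

Suppose that there is a satisfying assignment. Put $\omega_{3N}=0$. For $i=N-1,\dots,0$, put

$$\omega_{3i+2}=\omega_{3i+3}/2,\qquad\omega_{3i+1}=\omega_{3i+3}/4,$$

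and let $\omega_{3i}$ be $1-\omega_{3i+3}/8$ if variable $i$ is true and $\omega_{3i+3}/8$ if it is false. Then $\omega\in\Omega_1$ and $\omega_j=T(\omega_{j-1})$ for all $j$. By (13), $\pi_1(\omega)$ is on the parabola, so the inclusion fails.

Suppose that the instance is unsatisfiable, and let $\omega\in\Omega_1$. Each clause has a literal of value at least $1/6$. So some $\omega_{3i}$ lies in $[1/6,5/6]$, since otherwise rounding would satisfy all clauses. For this $i$, we have $T(\omega_{3i})-\omega_{3i+1}\ge1/12$. By (13),

$$q(\omega_0)-\eta_l(\omega)\ge4^{-l}/144>2\delta.$$

By (14), the inclusion holds. Thus closedness is equivalent to unsatisfiability.

*Step 6. Larger* $p$. Repeating the last objective replaces the cone $\widehat K$ of any of the duals by

$$\{y\in R^{p+1}:(y_1,\dots,y_{p-1},\max\{y_p,y_{p+1}\})\in\widehat K\}.$$

This changes neither closedness nor strong duality. All the instances above have strong duality by Lemma 4.1. □

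## 5. Lower Bound for Other Sufficient Conditions

For fixed $p$, Lemma 3.1 replaces closedness by an exact polynomial-time test. We now show that, unless P = NP, no such replacement exists for the Wolfe and Mond–Weir duals when $p$ is unrestricted.

**Theorem 5.1.** Fix $\varepsilon>0$. For rational linear programs with $p$ part of the input, it is NP-hard to distinguish the following cases:

(a) neither $\text{(VD)}'$ nor $\text{(VD)}''$ has a properly efficient point;

(b) both have strong duality at $x^0$, with $M=1+\varepsilon$.

Consequently, deciding strong duality is coNP-complete for each of these duals.

**Proof.** Fix an integer $k\ge3$ with $(k+2)/(k-2)\le1+\varepsilon$. Take an instance from Theorem 1.1(iii) with $\delta=k^{-3}$. For $z=(z_{vl})$, where $v\in V$ and $1\le l\le r$, put

$$\|z\|=\max_{v\in V}\sum_{l=1}^r|z_{vl}|=\max_{1\le i\le p}\langle a_i,z\rangle.$$

Here $p=2^r|V|$, and the family $(a_i)$ is symmetric about $0$.

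Choose a random tuple $s=(u,v_1,\dots,v_k)$ as follows. The vertex $u\in U$ has probability proportional to its degree, and the $v_j$ are independent uniform neighbors of $u$. There are polynomially many tuples. Let $W_s$ consist of the zero form and all forms

$$z\mapsto\frac1k\sum_{j=1}^kz_{v_jl_j},\qquad\text{where }\phi_{uv_1}(l_1)=\dots=\phi_{uv_k}(l_k).$$

With $\mathbb E$ denoting expectation over $s$, define $h(z)=\mathbb E\max_{w\in W_s}\langle w,z\rangle$. This function is sublinear, and $0\le h\le\|\cdot\|$. Consider the linear program

$$\min\ (t-\langle a_i,z\rangle)_{i=1}^p,\qquad\text{s.t.}\quad t\ge\mathbb E\,\xi_s,\quad\xi_s\ge\langle w,z\rangle\ \text{ for all } s \text{ and } w\in W_s.$$

Its feasible set projects onto $\{(t,z):t\ge h(z)\}$. The mean of the objectives is $t\ge0$, so $x^0=0$ is properly efficient. Since $e\in L$, we have $D''=D'-R_+e$. It therefore suffices to examine $\text{(VD)}''$.

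Suppose that a labeling $\ell$ satisfies all edges. Let $z^*_{vl}=1$ if $l=\ell(v)$, and $z^*_{vl}=0$ otherwise. Then $\|z^*\|=h(z^*)=1$. Choose $c\in\partial h(z^*)$, so that $\langle c,z^*\rangle=1$ and $\langle c,\cdot\rangle\le h\le\|\cdot\|$. Hence $c=\sum_i\tau_ia_i$ for some $\tau\ge0$ with $\langle\tau,e\rangle=1$.

The nonzero form $\langle\tau,f\rangle=t-\langle c,z\rangle$ is nonnegative on the feasible set, so it belongs to $B$. The vector $d$ with components $(1-\langle a_i,z^*\rangle)/p$ lies in $Q$, and $\langle\tau,d\rangle=0$. Lemma 3.1 gives (a).

Now suppose that no labeling satisfies more than a fraction $\delta$ of the edges. A vertex $z$ of the unit ball has, for each $v$, exactly one nonzero coordinate $z_{v\ell(v)}=\pm1$. Every form in $W_s$ is at most $1$ at $z$. It is at most $1/k$ unless two of the labels $\phi_{uv_j}(\ell(v_j))$ coincide.

Let $\rho_u$ be the distribution of $\phi_{uv}(\ell(v))$ for a uniform neighbor $v$ of $u$. A given pair of labels coincides with probability

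$$\mathbb E\sum_l\rho_u(l)^2\le\mathbb E\max_l\rho_u(l)\le\delta.$$

The last inequality follows by giving each $u$ its most likely label. Hence $h(z)\le1/k+k^2\delta=2/k$. By sublinearity, $h\le(2/k)\|\cdot\|$ everywhere.

Let $y=(t-\langle a_i,z\rangle)_i\in D''$ have weight vector $\tau$, and put $c=\sum_i\tau_ia_i$. The form $\langle\tau,f\rangle$ is nonnegative on the feasible cone, so $\langle c,\cdot\rangle\le h$. By (4), $t\le\langle c,z\rangle\le(2/k)\|z\|$. Therefore,

$$\max_iy_i=t+\|z\|\le\frac{k+2}{k-2}\,(\|z\|-t)=\frac{k+2}{k-2}\,\max_j(-y_j).$$

This gives (b). Membership in coNP was shown in Remark 3.2. □

**Remark 5.1.** Unless P = NP, every polynomial-time sufficient condition for strong duality of $\text{(VD)}'$ or $\text{(VD)}''$ must therefore miss some linear programs for which $M=1+\varepsilon$ works. The threshold $1$ cannot be lowered when $\operatorname{rank}F\ge2$. Indeed, there is then a nonzero $y\in L$ with $\langle\tau^0,y\rangle=0$. Both $y$ and $-y$ are values of both duals, so (1) forces $M\ge1$.
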